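\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eff}{\mathfrak{e}}
\newcommand{\bq}{\bar q}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Heat Flux and Gradient Blow-up at the Interface of a Controlled Composite Material}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the one-dimensional stochastic heat equation, with spatially constant additive noise, for two materials whose diffusivities are driven by a time-dependent control and stay between two positive constants. No regularity in time is assumed. We determine exactly which controls make the temperature gradient blow up at the interface. The state at a given time is Lipschitz for all bounded initial data if and only if a Wiener-type series, built from $H^{3/4}$ seminorms of the averaged ratio of the diffusivities, converges. The proof rests on a monotonicity formula for the heat exchanged by two bodies that start at different uniform temperatures. This formula also shows that their heat flux is a Muckenhoupt $A_1$ weight with a sharp pointwise lower bound. When the control can change the ratio of the diffusivities, we deduce that square-Dini continuity and finite $2$-variation of the control are the sharp thresholds for a bounded gradient, and that $n$ switches can amplify the gradient exponentially in $n$.
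\end{abstract}

\section{Introduction}

Parabolic equations with piecewise constant coefficients are the basic model of heat conduction in a composite. For two materials joined at a point, Chen and Zili \cite{CZ} computed the fundamental solution, and Zili and Zougar \cite{ZZ} used it to study the corresponding stochastic partial differential equation (SPDE). Agram, Turpin and Zougar \cite{ATZ} let a spatially uniform control act on the two diffusivities, and expressed optimal controls through spatial derivatives of the state. The explicit kernel, however, belongs to constant diffusivities. A control that varies in time generally changes the transmission condition, and it is then unclear whether even the first derivative of the state stays bounded.

Gradient bounds in composites have a large literature. For parabolic problems they were proved by Fan, Kim, Nagayasu and Nakamura \cite{FKNN} for time-independent coefficients, by Li and Li \cite{LL} for coefficients smooth in time, and by Dong \cite{Dong} for laminates that are Dini continuous in time. The closest result we know is that of Dong and Xu \cite{DX}. They treat systems in any dimension, and their sufficient condition is piecewise Dini mean oscillation of the coefficients, including in the time variable. On the negative side, Krylov \cite{Kr} showed that Sobolev estimates can fail in one space dimension. Dong and Li \cite{DL} recently used convex integration to construct, for every $p>2$, a solution whose gradient is not in $L^p$, with a coefficient that oscillates in both variables. Lipschitz regularity can also fail at a free interface \cite{KS}. These results do not decide what happens at one fixed interface between two homogeneous materials once the Dini condition fails.

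We consider the model of \cite{ATZ} on the whole line, with the noise used in both applications of that paper:
\begin{equation}\label{spde}
\left\{
\begin{array}{rcl}
dY(t,x)&=&\mathcal A_{u(t)}Y(t,x)\,dt+\sigma_0\,dB(t),\quad t>0,\ x\in\R,\\
Y(0,x)&=&\xi(x).
\end{array}\right.
\end{equation}
Here $B$ is a real Brownian motion, $\sigma_0\in\R$, and
\[
\mathcal A_u=\frac1{2\rho(x)}\frac d{dx}\Big(a(x,u)\rho(x)\frac d{dx}\Big),\qquad
(a(x,u),\rho(x))=\begin{cases}(a_1(u),\rho_1),&x\le0,\\ (a_2(u),\rho_2),&x>0.\end{cases}
\]
The coefficients lie between two positive constants, and the paths of the control are only assumed measurable. Our question is the following: \emph{which controls produce an infinite temperature gradient at the interface, and how small can a control make the heat flux there?}

The first part is decided by the ratio $\kappa(t)=a_1(u(t))/a_2(u(t))$, through its averages
\begin{equation}\label{m}
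m_t(r)=\int_{t-r}^ta_1(u(s))\,ds\Big/\int_{t-r}^ta_2(u(s))\,ds .
\end{equation}
Let $\beta_j(t)$ be the scale-invariant $H^{3/4}$ seminorm of $m_t$ on $(2^{-j-2},2^{-j})$, and let $W(t,r)$ be the sum of $\beta_j(t)^2$ over $r\le2^{-j}\le t/2$. We prove the following for every path of the control.
\begin{itemize}
\item For $\xi=\one_{\{x>0\}}$ and $0<x^2\le t$,
\[
c\exp\big(cW(t,x^2)\big)\le\sqrt t\,\partial_xY(t,x)\le C\exp\big(CW(t,x^2)\big).
\]
Moreover, $Y(t,\cdot)$ is Lipschitz for all bounded $\xi$ if and only if $\sum_j\beta_j(t)^2<\infty$.
\item For $\xi=\one_{\{x>0\}}$, the heat $Q(t)$ that has crossed the interface by time $t$ is absolutely continuous, and the flux $q=Q'$ is an $A_1$ weight. For almost every $t$,
\begin{equation}\label{sharp}
q(t)Q(t)\ge\frac{\eff(u(t))^2}{\pi},\qquad\text{where}\quad
\frac1{\eff(u)}=\frac1{\rho_1\sqrt{a_1(u)}}+\frac1{\rho_2\sqrt{a_2(u)}},
\end{equation}
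with equality if and only if $\kappa$ is almost everywhere constant on $(0,t)$.
\end{itemize}
For constant coefficients, equality in \eqref{sharp} is the classical law for two semi-infinite bodies in contact \cite{CJ}. Thus, for a given present control and a given amount of exchanged heat, every past variation of $\kappa$ increases the flux.

For this operator, the criterion replaces the sufficient condition of \cite{DX} by a necessary and sufficient one. In particular, Dini mean oscillation can be weakened to square-Dini mean oscillation, and no weaker condition on the modulus suffices. The method also shows that the failure of $L^p$ gradient bounds found in \cite{DL} already occurs with one fixed interface and a two-valued control, provided the contrast is large. Unlike \cite{DL}, we do not quantify the contrast in terms of $p$.

The reduction to an Abel equation is the classical method of heat potentials. Our main new tool is a monotonicity formula for an Abel equation with two different clocks. Its role is analogous to that of the Alt--Caffarelli--Friedman formula \cite{ACF} in two-phase free boundary problems. Square-Dini conditions are known in elliptic theory from Fabes, Jerison and Kenig \cite{FJK} and from Maz'ya and McOwen \cite{MM}. Following an averaged slope through the scales up to a quadratic error, as we do in Section \ref{suff}, is in the spirit of \cite{MM}. Here the monotonicity formula takes the place of a small oscillation assumption.

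Section \ref{sec2} derives the Abel equation, the monotonicity formula and the bound \eqref{sharp}. Section \ref{sec3} proves the sufficiency and the necessity of the criterion. Section \ref{sec4} applies these results to an optimal control problem, to continuous controls and to bang-bang controls.

\section{Representation of the state and of the heat flux}\label{sec2}

We work on a filtered probability space carrying $B$, under two standing assumptions.

\begin{hypothesis}\label{h1}
The set $U\subset\R$ is an interval, $a_1,a_2\in C^1(U)$, and there is $\Lambda\ge1$ such that $a_i(u),\rho_i\in[\Lambda^{-1},\Lambda]$ for $u\in U$ and $i=1,2$. A control is any predictable $U$-valued process.
\end{hypothesis}

\begin{hypothesis}\label{h2}
The initial datum $\xi$ belongs to $L^\infty(\R)$.
\end{hypothesis}

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ depend only on $\Lambda$. We abbreviate $a_i(t)=a_i(u(t))$.

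\begin{definition}
The solution of \eqref{spde} is $Y=v+\sigma_0B$, where, for each path of $u$, the function $v\in C([0,\infty);L^2_{loc})\cap L^2_{loc}([0,\infty);H^1_{loc})$ is the bounded weak solution of
\begin{equation}\label{pde}
\rho\,v_t=\tfrac12(\rho a\,v_x)_x,\qquad v(0,\cdot)=\xi .
\end{equation}
For $\xi=\one_{\{x>0\}}$ we write $V$ in place of $v$, and call $V$ the contact solution.
\end{definition}

The substitution $x\mapsto\rho(x)x$ turns \eqref{pde} into a uniformly parabolic equation in divergence form, for which we use the following classical facts \cite{Ar,LSU}. The bounded weak solution exists, is unique, is continuous for $t>0$, and satisfies Caccioppoli's inequality. It is given by a nonnegative fundamental solution with a Gaussian upper bound, and Duhamel's formula holds. It is stable under bounded a.e.\ convergence of the data and of uniformly elliptic coefficients.

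In particular, \emph{if $\xi$ is nondecreasing, then so is $v(t,\cdot)$}. For smooth coefficients and data this is the maximum principle for the spatial derivative, and the general case follows by approximation.

Since $Y_x=v_x$, all our arguments are pathwise, and we fix one path of $u$.

\subsection{Some properties of the exchanged heat}

By the Gaussian bound, $V-\one_{\{x>0\}}$ decays rapidly in $x$. Testing \eqref{pde} with cutoffs that tend to $1$ gives
\[
Q(t):=\rho_1\int_{-\infty}^0V(t,x)\,dx=\rho_2\int_0^\infty\big(1-V(t,x)\big)\,dx .
\]
The function $Q$ is continuous and $Q(0)=0$. For $I=(s,t)$ put $Q(I)=Q(s,t)=Q(t)-Q(s)$ and
\[
\tau_i(s,t)=\int_s^ta_i(r)\,dr,\qquad\theta_i=\frac\pi2\rho_i^2\tau_i,\qquad R_i=\theta_i^{-1/2},\qquad R=R_1+R_2 .
\]
Let $G(\tau,x)=(2\pi\tau)^{-1/2}e^{-x^2/2\tau}$.

\begin{lemma}\label{abel}
The function $Q$ is nondecreasing. For $t>0$ and $x\ne0$ in material $i$,
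\begin{equation}\label{rep}
V(t,x)=\one_{\{x>0\}}-\operatorname{sign}(x)\frac2{\rho_i}\int_0^tG(\tau_i(s,t),x)\,dQ(s).
\end{equation}
Moreover,
\begin{equation}\label{A}
\int_0^tR(s,t)\,dQ(s)=1\qquad\text{for every }t>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta>0$. On $x\ge\delta$, the function $V$ is a classical solution of the heat equation in the time variable $\tau_2(0,t)$, with initial value $1$. Put $q_\delta=\frac12\rho_2a_2V_x(\cdot,\delta)\ge0$. The solution formula for the Neumann problem reads
\[
V(t,x)=1-\frac2{\rho_2}\int_0^tG(\tau_2(s,t),x-\delta)\,q_\delta(s)\,ds,\qquad x>\delta .
\]
Integration in $x$ gives $\int_0^tq_\delta=\rho_2\int_\delta^\infty(1-V(t,x))\,dx$, which tends to $Q(t)$ as $\delta\to0$. Hence $Q$ is nondecreasing, $q_\delta\,ds\to dQ$ weakly, and \eqref{rep} follows for $x>0$. The case $x<0$ is symmetric.

Now let $x\to0^\pm$ in \eqref{rep}. We have $\frac2{\rho_i}G(\tau_i,x)\uparrow R_i$, so monotone convergence and the continuity of $V(t,\cdot)$ give \eqref{A}.
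\end{proof}

For $0\le s<t$ define
\[
D(s,t)=\int_s^tR(r,t)\,dQ(r)=1-\int_0^sR(r,t)\,dQ(r).
\]
Then $D\le1$, and $D$ is nonincreasing in $s$ and nondecreasing in $t$.

\begin{lemma}\label{doubling}
The function $Q$ is strictly increasing. For $0\le s<t$ and $h>0$,
\[
D(s,t)\asymp\frac{Q(s,t)}{\sqrt{t-s}},\qquad Q(s,s+2h)\lesssim Q(s,s+h),\qquad Q(t)\asymp Q(t/2,t)\asymp\sqrt t .
\]
\end{lemma}

\begin{proof}
We have $-\partial_tR(r,t)\asymp(t-r)^{-3/2}$. For $s>0$, equation \eqref{A} at time $s$ therefore gives
\begin{equation}\label{conc}
D(s,t)=\int_0^s[R(r,s)-R(r,t)]\,dQ(r)\asymp\int_0^s\big[(s-r)^{-1/2}-(t-r)^{-1/2}\big]dQ(r).
\end{equation}
The last expression is concave in $t$ and vanishes at $t=s$. Hence $D(s,s+2h)\lesssim D(s,s+h)$. This also holds for $s=0$, where $D=1$. By Fubini's theorem,
\[
hD(s,s+2h)\lesssim\int_{s+h}^{s+2h}D(s,t)\,dt\lesssim\sqrt h\,Q(s,s+2h).
\]
The reverse bound $D(s,t)\ge R(s,t)Q(s,t)$ is immediate. This proves the first estimate, and the second follows from it and from the doubling of $D$.

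Taking $s=0$ gives $Q(t)\asymp\sqrt t$. Then \eqref{conc} shows that $D(s,t)>0$ and $D(t/2,t)\gtrsim1$, which proves the remaining assertions.
\end{proof}

\subsection{Monotonicity formula and existence of the flux}

For $s<s'$ set
\[
S(s,s')=Q(s')^2-Q(s)^2,\qquad\Phi(s,s')=S(s,s')^{3/2}R(s,s').
\]
Fix $t>0$. The interval functions $S$ and $\theta_i$ are additive, and $(S,\theta)\mapsto S^{3/2}\theta^{-1/2}$ is convex and homogeneous of degree one. Hence (this is Radon's inequality)
\begin{equation}\label{radon}
\Delta(s,s'):=\Phi(s,s')+\Phi(s',t)-\Phi(s,t)\ge0,\qquad0<s<s'<t .
\end{equation}
Each material contributes a nonnegative term to $\Delta$. The term of material $i$ vanishes exactly when $S/\theta_i$ takes the same value on $(s,s')$ and on $(s',t)$.

The map $\zeta(s)=Q(t)^2/Q(s)^2-1$ is a decreasing homeomorphism of $(0,t]$ onto $[0,\infty)$. Denote its inverse by $y\mapsto s_y$, and put
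\[
\psi(y)=\frac{\Phi(s_y,t)}{Q(t)^2},\qquad E(z)=\frac1{Q(t)^2}\int_z^\infty\frac{\Delta(s_y,s_z)}{(y-z)^{3/2}}\,dy\ \ge0 .
\]

\begin{proposition}[Monotonicity formula]\label{mono}
For every $\eps>0$,
\begin{equation}\label{M}
\begin{split}
M(\eps)&:=\frac\pi{\sqrt\eps}\int_0^\infty\psi(y)\big[y^{-3/2}-(y+\eps)^{-3/2}\big]dy\\
&\phantom{:}=\int_0^\infty\frac{2-2(1+z)^{-3/2}+E(z)}{\sqrt z\,(z+\eps)}\,dz<\infty .
\end{split}
\end{equation}
In particular, $M$ is decreasing.
\end{proposition}

\begin{proof}
Since $Q(s_y)=Q(t)(1+y)^{-1/2}$, we have
\[
|dQ(s_y)|=\frac{Q(t)\,dy}{2(1+y)^{3/2}},\qquad S(s_y,s_z)=\frac{Q(t)^2(y-z)}{(1+y)(1+z)} .
\]
Thus \eqref{A} at the times $s_z$, $z>0$, and at the time $t$ becomes
\begin{equation}\label{A2}
\int_z^\infty\frac{\psi(y)-\psi(z)+\Delta(s_y,s_z)/Q(t)^2}{(y-z)^{3/2}}\,dy=\frac2{(1+z)^{3/2}},
\qquad\int_0^\infty\frac{\psi(y)}{y^{3/2}}\,dy=2 .
\end{equation}
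The first numerator equals $\Phi(s_y,s_z)/Q(t)^2$, so it is nonnegative.

Let $w(z)=z^{-1/2}(z+\eps)^{-1}$. Then
\begin{equation}\label{w}
\int_0^\infty w(z)\,dz=\frac\pi{\sqrt\eps},\qquad\int_0^y\frac{w(z)}{\sqrt{y-z}}\,dz=\frac\pi{\sqrt{\eps(y+\eps)}},
\end{equation}
and $\int_0^\infty\psi(y)w(y)y^{-1/2}dy<\infty$ by \eqref{A2}. Multiply the first integrand in \eqref{A2} by $w(z)$ and integrate over $y>\lambda z$, where $\lambda>1$. The difference $\psi(y)-\psi(z)$ contributes
\[
\int_0^\infty\psi(y)\bigg[\int_0^{y/\lambda}\frac{w(z)-w(y)}{(y-z)^{3/2}}\,dz+\frac{2w(y)}{\sqrt y}\Big(\frac{\sqrt\lambda-1}{\sqrt{\lambda-1}}-1\Big)\bigg]dy .
\]
Since $w$ is decreasing, we may let $\lambda\downarrow1$ by monotone convergence. The bracket tends to
\[
\int_0^y\frac{w(z)-w(y)}{(y-z)^{3/2}}\,dz-\frac{2w(y)}{\sqrt y}=-2\frac d{dy}\int_0^y\frac{w(z)}{\sqrt{y-z}}\,dz=\frac\pi{\sqrt\eps}(y+\eps)^{-3/2},
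\]
where the first equality is Marchaud's form of the half derivative. Therefore
\[
\frac\pi{\sqrt\eps}\int_0^\infty\frac{\psi(y)\,dy}{(y+\eps)^{3/2}}+\int_0^\infty E(z)w(z)\,dz=\int_0^\infty\frac{2w(z)\,dz}{(1+z)^{3/2}} .
\]
By \eqref{A2} and \eqref{w}, we also have $\frac\pi{\sqrt\eps}\int_0^\infty\psi(y)y^{-3/2}dy=\int_0^\infty2w$. Subtracting the two identities gives \eqref{M}.
\end{proof}

For $0<r\le t$ let
\[
\bq_t(r)=Q(t-r,t)/r
\]
be the mean flux over the last $r$ units of time. For $\lambda>0$, the function $V(\lambda t,\sqrt\lambda x)$ is the contact solution for the control $u(\lambda\cdot)$, and its exchanged heat is $Q(\lambda\cdot)/\sqrt\lambda$. Taking $\lambda$ to be a power of $2$, we can reduce our estimates to $t\in[1,2)$.

\begin{lemma}\label{Mq}
If $t\in[1,2)$ and $0<r\le t/2$, then $M(\zeta(t-r))\asymp\bq_t(r)^{1/2}$. Consequently, for every $t>0$,
\begin{equation}\label{almost}
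t^{-1/2}\lesssim\bq_t(r')\lesssim\bq_t(r),\qquad0<r\le r'\le t .
\end{equation}
\end{lemma}

\begin{proof}
The function $g(y)=\psi(y)y^{-3/2}=Q(t)R(s_y,t)(1+y)^{-3/2}$ is decreasing, and
\[
\int_0^\eps g(y)\,dy=2D(s_\eps,t),\qquad M(\eps)\asymp\frac1{\sqrt\eps}\int_0^\infty g(y)\min(1,\eps/y)\,dy .
\]
In particular $M(\eps)\gtrsim D(s_\eps,t)/\sqrt\eps$. For $y\ge\eps$, Proposition \ref{mono} then gives
\[
\sqrt y\,g(y)\le y^{-1/2}\int_0^yg\lesssim M(y)\le M(\eps).
\]
Splitting the integral for $M(\eps)$ at $K\eps$, where $K\ge1$, we obtain
\[
M(\eps)\le CK\,D(s_\eps,t)/\sqrt\eps+CK^{-1/2}M(\eps).
\]
For large $K$ the last term can be absorbed, so $M(\eps)\asymp D(s_\eps,t)/\sqrt\eps$.

Take $\eps=\zeta(t-r)$. By Lemma \ref{doubling}, $\eps\asymp r\bq_t(r)$ and $D(t-r,t)\asymp\sqrt r\,\bq_t(r)$. This proves the first assertion. The second follows by scaling, because $M$ is decreasing and $\bq_t(r)\asymp t^{-1/2}$ for $t/2\le r\le t$.
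\end{proof}

\begin{theorem}[Sharp lower bound for the flux]\label{flux}
Under Hypothesis \ref{h1}, the heat $Q$ exchanged by the contact solution is locally absolutely continuous. Let $q=Q'$, and let $t>0$ be a point where $Q$ is differentiable.
\begin{enumerate}
\item For every compact interval $I\subset[0,\infty)$ containing $t$,
\begin{equation}\label{A1}
Q(I)\le C|I|\,q(t).
\end{equation}
Thus $q$ is a Muckenhoupt $A_1$ weight on $(0,\infty)$, with constant depending only on $\Lambda$.
\item If $t$ is also a Lebesgue point of $a_1(\cdot)$ and $a_2(\cdot)$, then
\begin{equation}\label{exact}
\frac{\sqrt{\pi q(t)Q(t)}}{\eff(u(t))}=1+\frac18\int_0^\infty\frac{E(z)}{z^{3/2}}\,dz .
\end{equation}
Hence \eqref{sharp} holds, with equality if and only if $\kappa$ is a.e.\ constant on $(0,t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step I: Absolute continuity and the $A_1$ bound.}
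Let $q\in L^1_{loc}$ be the pointwise derivative of $Q$. By \eqref{almost}, we have $t^{-1/2}\lesssim\bq_t(r)\lesssim q(t)$ at each point of differentiability and for each $r\le t$. Integrating over $t\in(s,s')$, where $s>0$, and letting $r\to0$ gives $Q(s,s')\lesssim\int_s^{s'}q$. So $Q$ is locally absolutely continuous.

Let $h=|I|$. If $h\le t$, Lemma \ref{doubling} gives $Q(I)\le Q(t-h,t+h)\lesssim Q(t-h,t)\lesssim hq(t)$. If $h>t$, then $Q(I)\le Q(2h)\lesssim\sqrt h\le ht^{-1/2}\lesssim hq(t)$.

\emph{Step II: The identity.}
The function
\[
\frac{\psi(y)}y=\frac{S(s_y,t)^{1/2}R(s_y,t)}{1+y}
\]
tends to $2\sqrt{q(t)Q(t)/\pi}\big/\eff(u(t))$ as $y\to0$. It is continuous and vanishes at infinity, so it is bounded. Moreover,
\[
M(\eps)=\pi\int_0^\infty\frac{\psi(\eps y)}{\eps y}\big[y^{-1/2}-y(1+y)^{-3/2}\big]dy,
\]
and the bracket is positive with integral $4$. Hence $M(0^+)=8\sqrt{\pi q(t)Q(t)}/\eff(u(t))$. Since $\int_0^\infty[2-2(1+z)^{-3/2}]z^{-3/2}dz=8$, monotone convergence in \eqref{M} gives \eqref{exact}.

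\emph{Step III: Equality.}
The function $\Delta$ is continuous, so equality holds in \eqref{sharp} if and only if $\Delta\equiv0$. In that case $S(s,t)/\theta_i(s,t)$ is independent of $s$ for $i=1,2$. Then $\tau_1(s,t)/\tau_2(s,t)$ is constant, and $\kappa$ is a.e.\ constant on $(0,t)$.

Conversely, suppose that $\kappa$ is a.e.\ constant on $(0,t)$. Then $R$ is a multiple of $\tau_2^{-1/2}$ there, and Abel inversion of \eqref{A} shows that $Q^2$ is a multiple of $\tau_2(0,\cdot)$ on $[0,t]$. Hence $\Delta\equiv0$.
\end{proof}

\section{Regularity problem}\label{sec3}

We now characterize the controls for which the gradient is bounded at a given time. For $j\in\mathbb Z$ let $r_j=2^{-j}$ and $I_j=(r_{j+2},r_j)$. For a continuous function $\varphi$ put
\[
[\varphi]_j^2=r_j^{1/2}\int_{I_j}\int_{I_j}\frac{|\varphi(r)-\varphi(r')|^2}{|r-r'|^{5/2}}\,dr\,dr' .
\]
This is the scale-invariant $H^{3/4}$ seminorm. The embeddings $H^1\subset H^{3/4}\subset C^0$ give
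\begin{equation}\label{emb}
\osc_{I_j}\varphi\lesssim[\varphi]_j\lesssim\Big(r_j\int_{I_j}|\varphi'|^2\Big)^{1/2}.
\end{equation}
We also use the product rule $[\varphi_1\varphi_2]_j\le\sup_{I_j}|\varphi_1|\,[\varphi_2]_j+\sup_{I_j}|\varphi_2|\,[\varphi_1]_j$.

\begin{definition}
With $m_t$ as in \eqref{m}, set $\beta_j(t)=[m_t]_j$ for $r_j\le t/2$, and
\[
W(t,r)=\sum_{j:\ r\le r_j\le t/2}\beta_j(t)^2,\qquad W(t)=W(t,0).
\]
\end{definition}

Since
\begin{equation}\label{mprime}
m_t'(r)=\frac{a_2(t-r)}{\tau_2(t-r,t)}\big(\kappa(t-r)-m_t(r)\big),
\end{equation}
we always have $\beta_j(t)\lesssim1$. The next two lemmas reduce the problem to the mean flux of the contact solution.

\begin{lemma}\label{grad}
We have $V_x(t,x)\asymp\bq_t(x^2)$ for $0<x^2\le t$, and $0\le V_x(t,x)\lesssim t^{-1/2}$ for $x^2>t$.
\end{lemma}

\begin{proof}
By \eqref{rep},
\[
V_x(t,x)=\frac2{\rho_i}\int_0^t\frac{|x|}{\tau_i(s,t)}G(\tau_i(s,t),x)\,q(s)\,ds .
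\]
The kernel is $\lesssim|x|(x^2+t-s)^{-3/2}$. If $x^2>t$, this gives $V_x\lesssim Q(t)/x^2\lesssim t^{-1/2}$.

Let $x^2\le t$. By \eqref{almost}, the set $\{s\in(0,t):t-s\le2^lx^2\}$ has $dQ$-measure $\lesssim2^lx^2\bq_t(x^2)$ for $l\ge0$. Hence $V_x\lesssim\sum_{l\ge0}2^{-l/2}\bq_t(x^2)$. For $t-s\in(x^2/2,x^2)$ the kernel is $\gtrsim x^{-2}$, and $q(s)\gtrsim\bq_t(x^2)$ a.e.\ by \eqref{A1}. This gives the lower bound.
\end{proof}

Let $V^{s'}$ denote the contact solution started at time $s'$.

\begin{lemma}\label{duh}
Let $t\in[1,2)$ and $\|\xi\|_\infty\le1$. There are $s\in(t/4,t/2)$, a function $h$ and an absolutely continuous function $H$ with $H(s)=0$ such that
\begin{equation}\label{duhamel}
v_x(t,x)=h_x(t,x)+\int_s^tV^{s'}_x(t,x)\,H'(s')\,ds',\qquad x\ne0,
\end{equation}
where $|h_x(t,\cdot)|\lesssim1$ and $|H'(s')|\lesssim(s'-s)^{-3/4}$. If $\xi$ is nondecreasing and nonconstant, then $h_x\ge0$, $H'\ge0$ and $H>0$ on $(s,t]$.
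\end{lemma}

\begin{proof}
By Caccioppoli's inequality we can choose $s\in(t/4,t/2)$ with $\|v_x(s,\cdot)\|_{L^2(-1,1)}\lesssim1$. Then $|v(s,x)-v(s,0)|\lesssim|x|^{1/2}$ on $\R$.

Let $h$ be the evolution of $v(s,\cdot)$ when the interface is insulated from time $s$ on. That is, for $x$ in material $i$,
\[
h(s',x)=\int_\R G(\tau_i(s,s'),x-y)\,v\big(s,(-1)^i|y|\big)\,dy .
\]
Put $H(s')=h(s',0^+)-h(s',0^-)$. The bounds on $h_x$ and $H'$ follow by differentiating this formula.

The function $\tilde h=h-H\one_{\{x>0\}}$ is continuous across $x=0$, and its flux vanishes on both sides of that point. It is therefore a weak solution of
\[
\rho\tilde h_t-\tfrac12(\rho a\tilde h_x)_x=-\rho H'\one_{\{x>0\}},\qquad\tilde h(s,\cdot)=v(s,\cdot).
\]
Duhamel's formula gives $v(t,\cdot)=\tilde h(t,\cdot)+\int_s^tV^{s'}(t,\cdot)H'(s')\,ds'$. By the interior gradient estimate for the heat equation, we may differentiate under the integral at $x\ne0$. This proves \eqref{duhamel}.

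If $\xi$ is nondecreasing and nonconstant, then so is $v(s,\cdot)$, which has the same limits at $\pm\infty$. On each half-line, $h_x$ solves a Dirichlet problem with zero boundary value and nonnegative initial datum, so $h_x\ge0$. Finally,
\[
H(s')=\int_\R G(1,y)\Big[v\big(s,|y|\tau_2(s,s')^{1/2}\big)-v\big(s,-|y|\tau_1(s,s')^{1/2}\big)\Big]dy
\]
is nondecreasing and positive for $s'>s$.
\end{proof}

In the remaining lemmas and proofs of this section, $t\in[1,2)$ is fixed. Then $r_j\le t/2$ means $j\ge1$. We write $\beta_j=\beta_j(t)$, $\bq_j=\bq_t(r_j)$ and
\[
N(r)=Q(t-r,t),\qquad\Theta_i(r)=\theta_i(t-r,t),\qquad f_i=N/\Theta_i,\qquad\gamma_j=[f_1]_j+[f_2]_j .
\]
By Lemma \ref{doubling}, $r_j^{1/2}\bq_j\asymp D(t-r_j,t)$, and the latter is at most $1$ and is nonincreasing in $j$. Together with \eqref{almost}, this gives
\begin{equation}\label{qj}
1\lesssim\bq_j\lesssim2^{j/2},\qquad\bq_j\lesssim\bq_l\lesssim2^{(l-j)/2}\bq_j\qquad(1\le j\le l).
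\end{equation}
In the same way, $f_i\asymp\bq_j$ on $I_j$. We also have
\begin{equation}\label{tail}
\sum_{l\ge n}2^{-l/2}\bq_l=\sum_{l\ge n}\frac{N(r_l)}{\sqrt{r_l}}\lesssim\int_0^{r_n}\frac{dN(r)}{\sqrt r}\asymp D(t-r_n,t)\asymp2^{-n/2}\bq_n .
\end{equation}
Both directions of the criterion use the following consequence of the monotonicity formula.

\begin{lemma}\label{energy}
For every $n\ge1$,
\[
\sum_{j=1}^n\bq_j^{\,-3/2}\gamma_j^2\lesssim\bq_n^{\,1/2}.
\]
In particular, $\gamma_n\lesssim\bq_n$.
\end{lemma}

\begin{proof}
Fix $i$ and put $\tilde f(r)=S(t-r,t)/\Theta_i(r)$, so that $\tilde f\asymp\bq_j$ on $I_j$ for $j\ge1$. Let $r<r'$ belong to $I_j$, and set
\[
s=t-r',\quad s'=t-r,\quad\delta=r'-r,\quad\mu=Q(s,s')/\delta,\quad y=\zeta(s),\quad z=\zeta(s').
\]
By \eqref{A1}, for almost every such pair,
\[
\min\big(q(s),q(s')\big)\gtrsim\mu\gtrsim\bq_j .
\]
On $[t/2,t]$ we have $Q\asymp1$ and $|\zeta'|\asymp q$. Thus $z\asymp r_j\bq_j$, $y-z\asymp\delta\mu$ and
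\begin{equation}\label{meas}
\frac{dy\,dz}{z^{3/2}(y-z)^{3/2}}\gtrsim\frac{\mu^{1/2}\,dr\,dr'}{(r_j\bq_j\delta)^{3/2}} .
\end{equation}

Let $\theta'=\theta_i(s,s')\asymp\delta$, $\theta''=\theta_i(s',t)\asymp r_j$ and $\eta=S(s,s')/\theta'\asymp\mu$. Then $\tilde f(r')$ is the mean of $\eta$ and $\tilde f(r)$ with weights $\theta'$ and $\theta''$, that is,
\[
\theta'\big(\eta-\tilde f(r')\big)=\theta''\big(\tilde f(r')-\tilde f(r)\big).
\]
The numbers $\eta,\tilde f(r),\tilde f(r')$ lie in $(0,C\mu]$, where the second derivative of $x^{3/2}$ is $\gtrsim\mu^{-1/2}$. Keeping only material $i$ in \eqref{radon} and expanding around $\tilde f(r')$, we get
\begin{equation}\label{gap}
\begin{split}
\Delta(s,s')&\ge\theta'\eta^{3/2}+\theta''\tilde f(r)^{3/2}-(\theta'+\theta'')\tilde f(r')^{3/2}\\
&\gtrsim\frac{\theta'|\eta-\tilde f(r')|^2}{\mu^{1/2}}\asymp\frac{r_j^2\,|\tilde f(r')-\tilde f(r)|^2}{\delta\,\mu^{1/2}} .
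\end{split}
\end{equation}
The factors $\mu^{1/2}$ cancel in the product of \eqref{meas} and \eqref{gap}. Each pair $(r,r')$ lies in at most two of the squares $I_j\times I_j$. With $\eps=\zeta(t-r_{n+2})$, formula \eqref{M} and Lemma \ref{Mq} therefore give
\begin{equation}\label{tildeenergy}
\sum_{j=1}^n\bq_j^{\,-3/2}[\tilde f]_j^2\lesssim\int_\eps^\infty\frac{E(z)}{z^{3/2}}\,dz\le2M(\eps)\lesssim\bq_n^{\,1/2}.
\end{equation}

It remains to pass from $\tilde f$ to $f_i$. For $r\le1/2$ we have
\[
f_i(r)=\frac{\tilde f(r)}{Q(t)+Q(t-r)},\qquad Q(t-r)=\big(Q(t)^2-\Theta_i(r)\tilde f(r)\big)^{1/2}\asymp1 .
\]
By the product rule and \eqref{qj},
\[
[f_i]_j\lesssim[\tilde f]_j+\bq_j[\Theta_i\tilde f]_j\lesssim[\tilde f]_j+r_j\bq_j\big([\tilde f]_j+\bq_j\big)\lesssim[\tilde f]_j+2^{-j/2}\bq_j .
\]
Since $\sum_{j=1}^n2^{-j}\bq_j^{\,1/2}\lesssim\bq_n^{\,1/2}$, the lemma follows from \eqref{tildeenergy}.
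\end{proof}

\subsection{Sufficient Regularity Condition}\label{suff}

\begin{theorem}[Upper bound]\label{upper}
Under Hypotheses \ref{h1} and \ref{h2}, for every path of the control, every $t>0$ and every $x\ne0$,
\[
|\partial_xY(t,x)|\le C\|\xi\|_\infty\,t^{-1/2}\exp\big(CW(t,x^2)\big).
\]
\end{theorem}

\begin{proof}
By scaling and linearity we may assume that $t\in[1,2)$ and $\|\xi\|_\infty\le1$. We construct a quantity $P$ that dominates the mean flux, and whose increments are products of an oscillation of $f_i$ and an oscillation of $m_t$.

\emph{Step I: An averaged flux on each side.}
Let
\[
\alpha(z)=z^{-1/2}-z^{-1}(z-1)_+^{1/2},\qquad
A_i(r)=\frac1{\pi\Theta_i(r)}\int_0^t\alpha\Big(\frac{\Theta_i(r')}{\Theta_i(r)}\Big)\,dN(r').
\]
We have $0<\alpha(z)\le z^{-1/2}$, $\alpha\ge1$ on $(0,1)$, and $\int_0^\infty\alpha=\pi$. Put $L_i=\Theta_i^{-1/2}$ and $L=L_1+L_2$. The bounds on $\alpha$ and \eqref{A} give
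\begin{equation}\label{Abounds}
f_i\le\pi A_i\le L_i .
\end{equation}
For material $i$ we use the variable $\varsigma=\log\Theta_i(r)$, and a dot denotes $d/d\varsigma$. A direct computation gives
\[
\theta\,\partial_\theta\big[\theta^{-1}\alpha(Z/\theta)\big]=\tfrac12\theta^{-1/2}\big[\one_{\{Z>\theta\}}(Z-\theta)^{-1/2}-Z^{-1/2}\big].
\]
By Fubini's theorem, $A_i$ is locally Lipschitz on $(0,t)$, and almost everywhere
\[
\dot A_i=\frac{L_i}{2\pi}\Big[\int_0^{t-r}R_i(s,t-r)\,dQ(s)-\int_0^tR_i(s,t)\,dQ(s)\Big].
\]
Here both integrals are at most $1$. Equation \eqref{A} at the times $t-r$ and $t$ now yields
\begin{equation}\label{trans}
\dot A_1/L_1+\dot A_2/L_2=0 .
\end{equation}

Set $b_i=L/L_i$ and $P=b_1A_1+b_2A_2$. Since $dA_i=-2\dot A_i\,dL_i/L_i$, we have
\[
b_i\,dA_i=2\dot A_i\,(db_i-dL/L_i).
\]
By \eqref{trans}, $\sum_ib_i\,dA_i=2\sum_i\dot A_i\,db_i$. Since $f_i=NL_i^2$, we also have
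\[
\sum_if_i\,db_i=N\sum_i(L_i\,dL-L\,dL_i)=0 .
\]
These two identities give
\begin{equation}\label{dP}
dP=\sum_{i=1}^2\big(A_i-f_i+2\dot A_i\big)\,db_i .
\end{equation}
Each $b_i$ is a smooth function of $m_t$, so $[b_i]_j\lesssim\beta_j$.

\emph{Step II: The increment of $P$ over one scale.}
Put $\gamma_0:=1$. We claim that, for $j\ge2$,
\begin{equation}\label{inc}
|P(r_{j+1})-P(r_j)|\lesssim\beta_j\sum_{l\ge0}2^{-|j-l|/2}\gamma_l .
\end{equation}
Fix $i$. For $r>t$, extend $N$ as a constant and $\Theta_i$ with slope $1$. Then $\varsigma$ is a bi-Lipschitz function of $\log r$, the difference $\varsigma-\log r$ is bounded, and $0\le f_i\lesssim\gamma_0$ for $r\ge1/2$.

Integrate by parts in the definition of $A_i$. There are no boundary terms, because $N(r)/\sqrt r\asymp D(t-r,t)\to0$ as $r\to0$. In the variable $\varsigma$ we find
\[
A_i(\varsigma)=(k\star f_i)(\varsigma):=\int_\R k(\varsigma')f_i(\varsigma+\varsigma')\,d\varsigma',
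\]
where
\[
k(\varsigma)=-\frac{e^{2\varsigma}\alpha'(e^\varsigma)}\pi=\frac1{2\pi}\Big[e^{\varsigma/2}+\one_{\{\varsigma>0\}}\frac{2-e^\varsigma}{\sqrt{e^\varsigma-1}}\Big].
\]
We have $\int k=\pi^{-1}\int\alpha=1$. Away from the origin, $k$, $k'$ and $k''$ are $O(e^{-|\varsigma|/2})$. Also, $k$ is the sum of $\frac1{2\pi}\one_{\{\varsigma>0\}}\varsigma^{-1/2}e^{-\varsigma}$ and an integrable function of bounded variation. Its Fourier transform therefore satisfies $|\hat k(\nu)|\lesssim(1+|\nu|)^{-1/2}$. It follows that the operator
\[
\mathcal KF=k\star F-F+2(k\star F)'
\]
annihilates constants and is bounded from $H^{3/4}(\R)$ to $H^{1/4}(\R)$. The coefficient of $db_i$ in \eqref{dP} is $\mathcal KF$, where $F=f_i-f_i(r_j)$.

Let $\Gamma\subset\Gamma'$ be the $\varsigma$-intervals corresponding to $(r_{j+1},r_j)$ and to $I_{j-1}\cup I_j$. Their lengths are $\asymp1$, and so is the distance from $\Gamma$ to $\R\setminus\Gamma'$. Choose a smooth cutoff $\chi$, supported in $\Gamma'$ and equal to $1$ on a $c$-neighborhood of $\Gamma$. By \eqref{emb},
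\[
\|\mathcal K(\chi F)\|_{H^{1/4}(\R)}\lesssim\|\chi F\|_{H^{3/4}(\R)}\lesssim\gamma_{j-1}+\gamma_j .
\]
Again by \eqref{emb}, $|F|$ is bounded on $I_{l'}$, $l'\ge1$, by $C$ times the sum of the $\gamma_l$ with $l$ between $j$ and $l'$. The same bound holds for $r\ge1/2$ with $l'=0$. The decay of $k,k',k''$ then gives
\[
\|\mathcal K((1-\chi)F)\|_{C^1(\Gamma)}\lesssim\int_\R e^{-|\varsigma-\log r_j|/2}|F(\varsigma)|\,d\varsigma\lesssim\sum_{l\ge0}2^{-|j-l|/2}\gamma_l .
\]
Finally, extension by zero is bounded from $H^{1/4}(\Gamma)$ to $H^{1/4}(\R)$. The restriction of $b_i-b_i(r_j)$ to $\Gamma$ extends, by reflection and cutoff, to a Lipschitz function with $H^{3/4}(\R)$ norm $\lesssim\beta_j$. By Plancherel's theorem,
\[
\Big|\int_\Gamma\mathcal KF\,db_i\Big|\lesssim\beta_j\|\mathcal KF\|_{H^{1/4}(\Gamma)} .
\]
This proves \eqref{inc}.

\emph{Step III: Summation over the scales.}
By \eqref{Abounds}, $P(r_2)\lesssim1$ and $P(r_n)\gtrsim\bq_n$. The terms with $l=0$ in \eqref{inc} have a bounded sum over $j$. Thus
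\begin{equation}\label{sum}
\bq_n\lesssim1+\sum_{j=2}^{n-1}\beta_j\sum_{l\ge1}2^{-|j-l|/2}\gamma_l .
\end{equation}
By \eqref{qj},
\begin{equation}\label{shift}
2^{-|j-l|/2}\bq_l^{\,3/4}\lesssim2^{-|j-l|/8}\bq_j^{\,3/4}\qquad(j,l\ge1).
\end{equation}
Put $X_n=\sum_{j=2}^{n-1}\beta_j^2\bq_j^{\,3/2}$. By \eqref{shift}, Young's convolution inequality and Lemma \ref{energy}, the terms of \eqref{sum} with $l\le n$ contribute at most
\[
C\sum_{j=2}^{n-1}\sum_{l=1}^n2^{-|j-l|/8}\big(\beta_j\bq_j^{\,3/4}\big)\big(\gamma_l\bq_l^{\,-3/4}\big)\lesssim X_n^{1/2}\bq_n^{\,1/4}.
\]
For the other terms we use $\gamma_l\lesssim\bq_l$, \eqref{tail} and \eqref{shift}:
\[
\sum_{l>n}2^{-(l-j)/2}\gamma_l\lesssim2^{-(n-j)/2}\bq_n\lesssim2^{-(n-j)/8}\bq_j^{\,3/4}\bq_n^{\,1/4}.
\]
By the Cauchy--Schwarz inequality, they also contribute $\lesssim X_n^{1/2}\bq_n^{\,1/4}$. Since $\bq_n\gtrsim1$, we conclude that
\[
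\bq_n^{\,3/2}\le C+C\sum_{j=2}^{n-1}\beta_j^2\bq_j^{\,3/2}.
\]
The discrete Gronwall lemma gives $\bq_n\le C\exp(CW(t,r_n))$. By Lemma \ref{grad} and scaling, the theorem holds for the contact solution at all times.

\emph{Step IV: General data.}
Apply Step III to $V^{s'}$. Its series runs over $x^2\le r_j\le(t-s')/2$, so it is part of $W(t,x^2)$. Hence
\[
0\le V_x^{s'}(t,x)\le C(t-s')^{-1/2}\exp\big(CW(t,x^2)\big).
\]
Insert this in \eqref{duhamel}, and note that $\int_s^t(t-s')^{-1/2}(s'-s)^{-3/4}ds'\lesssim1$.
\end{proof}

\subsection{Necessary Regularity Condition}

\begin{theorem}[Lower bound]\label{lower}
Under Hypothesis \ref{h1}, for every path of the control,
\begin{equation}\label{lowV}
V_x(t,x)\ge c\,t^{-1/2}\exp\big(cW(t,x^2)\big),\qquad0<x^2\le t .
\end{equation}
If $\xi$ is bounded, nondecreasing and nonconstant, there is $c_*>0$, depending also on $\xi$, $t$ and the path, such that $\partial_xY(t,x)\ge c_*\exp(cW(t,x^2))$ for $0<x^2\le t/4$.
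\end{theorem}

\begin{proof}
We again take $t\in[1,2)$ and $\|\xi\|_\infty\le1$. We have $m_t=(\rho_2/\rho_1)^2f_2/f_1$, and $f_i\asymp\bq_j$ on $I_j$. Hence $\beta_j\lesssim\gamma_j/\bq_j$, and Lemma \ref{energy} gives
\[
Z_n:=1+\sum_{j=1}^n\bq_j^{\,1/2}\beta_j^2\lesssim\bq_n^{\,1/2}.
\]
Therefore $Z_n-Z_{n-1}=\bq_n^{\,1/2}\beta_n^2\ge c\beta_n^2Z_n$, which implies $Z_{n-1}\le e^{-c\beta_n^2}Z_n$. Since $Z_0=1$, we obtain
\[
\bq_n^{\,1/2}\gtrsim Z_n\ge\exp\big(cW(t,r_n)\big).
\]
Now \eqref{lowV} follows from Lemma \ref{grad} and \eqref{almost}.

For nondecreasing, nonconstant $\xi$, all terms in \eqref{duhamel} are nonnegative. If $s'\le3t/4$, the series for $V^{s'}$ omits at most two terms of $W(t,x^2)$, and each of them is $\lesssim1$. Applying \eqref{lowV} to these $V^{s'}$ gives $v_x(t,x)\gtrsim H(3t/4)\exp(cW(t,x^2))$ for $0<x^2\le t/4$. Here $H(3t/4)>0$ by Lemma \ref{duh}.
\end{proof}

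Theorems \ref{upper} and \ref{lower} together give the criterion.

\begin{corollary}[Wiener-type criterion]\label{crit}
Assume Hypothesis \ref{h1}, and fix $t>0$ and a path of the control.
\begin{enumerate}
\item If $W(t)<\infty$, then $Y(t,\cdot)$ is Lipschitz on $\R$ for every bounded $\xi$.
\item If $W(t)=\infty$, then $\partial_xY(t,x)\to+\infty$ as $x\to0$ for every bounded, nondecreasing, nonconstant $\xi$.
\end{enumerate}
\end{corollary}

\section{Applications}\label{sec4}

If $a_1/a_2$ is constant on $U$, then $W\equiv0$ and the gradient is bounded at every positive time, whatever the control. Otherwise we say that the control \emph{acts on the contrast}. This is the case for the material considered in \cite{ATZ}, namely
\begin{equation}\label{example}
\rho_1=\rho_2=1,\qquad a_1(u)=u,\qquad a_2(u)=1+u,
\end{equation}
when $U$ is a nondegenerate compact subinterval of $(0,\infty)$. We fix a horizon $T>0$.

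\subsection{Minimal Heat Exchange in a Composite Material}

Two bodies at different uniform temperatures are put in contact at time $0$. We wish to limit their heat exchange during a later window $[T_0,T]$, where $0\le T_0<T$. The control is free of charge before $T_0$, so one may try to prepare a favorable temperature profile in advance. Let $U$ be compact, let $\ell\in C(U)$, and consider the cost
\[
J(u)=\mathbb E\Big[Q(T)^2-Q(T_0)^2+\int_{T_0}^T\ell(u(t))\,dt\Big].
\]

\begin{corollary}
Let $\hat u\in U$ minimize $\frac2\pi\eff^2+\ell$. Then the constant control $\hat u$ minimizes $J$ among all predictable controls, and $J(\hat u)=(T-T_0)\big(\frac2\pi\eff(\hat u)^2+\ell(\hat u)\big)$.
\end{corollary}

\begin{proof}
By Theorem \ref{flux}, every path satisfies $(Q^2)'\ge\frac2\pi\eff(u)^2$ almost everywhere, with equality for constant controls. Integrate over $[T_0,T]$.
\end{proof}

Thus no preparation helps, and no convexity of the Hamiltonian is required. For \eqref{example} we have $\eff(u)=\sqrt{u(1+u)}/(\sqrt u+\sqrt{1+u})$.

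\subsection{Continuous Controls and Controls of Finite Variation}

Let $\kappa_I$ be the mean of $\kappa$ over an interval $I\subset[0,T]$, and put
\[
\omega_\kappa(r)=\sup_{|I|\le r}\frac1{|I|}\int_I|\kappa-\kappa_I|,\qquad
\mathrm{Var}_p(\kappa)=\sup_{0\le t_0<\dots<t_n\le T}\ \sum_{l=1}^n|\kappa(t_l)-\kappa(t_{l-1})|^p .
\]

\begin{corollary}\label{dini}
For $0<t\le T$,
\[
W(t)\lesssim\int_0^t\omega_\kappa(r)^2\,\frac{dr}r\qquad\text{and}\qquad W(t)\lesssim\mathrm{Var}_2(\kappa).
\]
If the control acts on the contrast, then both conditions are sharp:
\begin{enumerate}
\item For every concave modulus of continuity $\omega$ with $\int_0^1\omega(r)^2\,dr/r=\infty$, there is a deterministic control with modulus of continuity $O(\omega)$ and $W(T)=\infty$.
\item There is a continuous deterministic control with $\mathrm{Var}_p(u)<\infty$ for all $p>2$ and $W(T)=\infty$.
\end{enumerate}
\end{corollary}

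\begin{proof}
By \eqref{emb} and \eqref{mprime},
\[
\beta_j(t)^2\lesssim\frac1{r_j}\int_{I_j}|\kappa(t-r)-m_t(r)|^2\,dr .
\]
Moreover, $m_t(r)$ is the mean of $\kappa$ over $(t-r,t)$ with the weight $a_2\asymp1$. With $I=(t-r_j,t)$, the John--Nirenberg inequality gives
\[
\beta_j(t)^2\lesssim\frac1{|I|}\int_I|\kappa-\kappa_I|^2\lesssim\omega_\kappa(r_j)^2 .
\]
This proves the first bound. Next let $o_l$ be the oscillation of $\kappa(t-\cdot)$ on $[r_{l+1},r_l]$. For $r\in I_j$ we have $|\kappa(t-r)-m_t(r)|\lesssim\sum_{l\ge j}2^{j-l}o_l$. By Young's inequality, $W(t)\lesssim\sum_lo_l^2\le\mathrm{Var}_2(\kappa)$.

For sharpness, suppose that $\kappa(t-\cdot)$ equals a constant $\kappa'$ on $(r,r')\subset I_j$, where $r'-r\ge r_j/8$. Then
\[
\big(\kappa'-m_t(r')\big)\,\tau_2(t-r',t-r)=\big(m_t(r')-m_t(r)\big)\,\tau_2(t-r,t),
\]
so $|\kappa'-m_t(r')|\lesssim\beta_j(t)$ by \eqref{emb}. If a second such subinterval of $I_j$ carries the value $\kappa''$, it follows that
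\begin{equation}\label{two}
\beta_j(t)\gtrsim|\kappa'-\kappa''| .
\end{equation}

Choose an interior point $u_0$ of $U$ with $(a_1/a_2)'(u_0)\ne0$. Choose $\chi\in C_c^\infty(1/2,7/8)$ with $0\le\chi\le1$ and $\chi=1$ on $[5/8,3/4]$. Given positive numbers $\eps_j\to0$, take $j_0$ large and set
\[
u(T-r)=u_0+\sum_{j\ge j_0}\eps_j\,\chi(r/r_j).
\]
By \eqref{two}, $W(T)=\infty$ whenever $\sum_j\eps_j^2=\infty$. The bumps have disjoint supports, so each increment of $u$ involves at most two of them.

For the first example take $\eps_j=\omega(r_j)$. Over a time $h$, each bump varies by at most $C\omega(r_j)\min(1,h/r_j)\le C\omega(h)$, by concavity. For the second take $\eps_j=j^{-1/2}$. Then $\mathrm{Var}_p(u)\le C_p\sum_j\eps_j^p<\infty$ for $p>2$.
\end{proof}

In particular, if the control has H\"older continuous paths, for instance if it is an It\^o process with bounded coefficients, then almost surely $Y(t,\cdot)$ is Lipschitz for all $t\in(0,T]$. Continuity of the control alone is not enough, even for the material \eqref{example}.

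\subsection{Bang-Bang Controls}

Switching the control a finite number of times keeps the gradient bounded, but the bound deteriorates exponentially.

\begin{corollary}
Suppose that the control acts on the contrast. Let $\mathcal G_n$ be the supremum of $\sqrt T\,\|V_x(T,\cdot)\|_\infty$ over piecewise constant controls with at most $n$ jumps. There is $c'>0$, depending on $\Lambda,a_1,a_2$, such that
\[
c\,e^{c'n}\le\mathcal G_n\le Ce^{Cn}.
\]
\end{corollary}

\begin{proof}
Such controls have $\mathrm{Var}_2(\kappa)\lesssim n$, so Corollary \ref{dini} and Theorem \ref{upper} give the upper bound. For the lower bound, take two points of $U$ with different values of $a_1/a_2$. Alternate between them, switching at the times $T-r_{j+1}$ for $j_0\le j<j_0+n$, where $r_{j_0}\le T/2$. Then apply \eqref{two} and Theorem \ref{lower}.
\end{proof}

By Theorem \ref{flux} and the reverse H\"older inequality for $A_1$ weights, $q\in L^{p_0}_{loc}$ for some $p_0=p_0(\Lambda)>1$. Our last example shows that $p_0$ cannot be chosen independently of $\Lambda$.

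\begin{theorem}
Let $\rho_1=\rho_2=1$, $U=[\eps,1]$, $a_1(u)=u$ and $a_2(u)=1+\eps-u$. For every $p>2$ and every sufficiently small $\eps>0$, there is a deterministic control with values in $\{\eps,1\}$ such that
\[
q\notin L^{p/2}(1,2)\qquad\text{and}\qquad V_x\notin L^p\big((1,2)\times(-1,1)\big).
\]
\end{theorem}

\begin{proof}
In this proof, constants are independent of $\eps$ unless they carry it as a subscript. Let $\lambda\in(1/4,1/2)$, and build the Cantor set in $[1,2]$ by keeping, in each interval, the two end pieces of relative length $\lambda$. Let $\mathcal C_n$ be the union of the $2^n$ intervals of generation $n$. Put $u=\eps$ on the first half of each removed gap, and $u=1$ elsewhere. Since the Cantor set is null, every interval $I$ of the construction satisfies $\tau_i(I)\ge|I|/2$ for $i=1,2$.

\emph{Step I: Little heat crosses the interface during a gap.}
Fix an interval $I$ of the construction. Let $I'$ be its right child, and let $\nu$ be the natural Cantor probability measure on $I'$. If $\nu((r,t'))>2^{1-l}$, then $(r,t')$ meets three of the $2^l$ descendants of $I'$ of length $\lambda^{l+1}|I|$, and so it contains one of them. Hence $R(r,t')\le C(\lambda^{l+1}|I|)^{-1/2}$. The set of $t'>r$ with $\nu((r,t'))\le2^{2-l}$ has $\nu$-measure at most $2^{2-l}$. Since $2\sqrt\lambda>1$, we get for every $r\ge0$
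\[
\int_{t'>r}R(r,t')\,\nu(dt')\le C\sum_{l\ge2}2^{-l}\big(\lambda^{l+1}|I|\big)^{-1/2}\le C_\lambda|I|^{-1/2}.
\]
Let $(s,s')$ be either half of the middle gap of $I$. One of the two diffusivities equals $\eps$ throughout $(s,s')$. By the monotonicity of $D$ and Fubini's theorem,
\[
\frac{c\,Q(s,s')}{\sqrt{\eps|I|}}\le D(s,s')\le\int D(s,t')\,\nu(dt')\le\frac{C_\lambda Q(I)}{\sqrt{|I|}} .
\]
So the gap carries at most $C_\lambda\sqrt\eps\,Q(I)$. For small $\eps$, with $\vartheta=1-C_\lambda\sqrt\eps>0$, induction gives
\[
\int_{\mathcal C_n}q\ge\vartheta^nQ(1,2).
\]

\emph{Step II: Concentration.}
Since $|\mathcal C_n|=(2\lambda)^n$, H\"older's inequality gives
\begin{equation}\label{c1}
\int_1^2q^{p/2}\,dt\ge c_{\eps,p}\big[\vartheta^{p/2}(2\lambda)^{1-p/2}\big]^n .
\end{equation}
Let $I$ have generation $n$, let $t\in I$ and let $0<x^2\le|I|$. By Lemma \ref{grad}, \eqref{almost} and Lemma \ref{doubling},
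\[
V_x(t,x)\ge c_\eps\bq_t(|I|)\ge c'_\eps\,Q(I)/|I| .
\]
Integrating over these $(t,x)$, summing over $I$ and using H\"older's inequality again, we obtain
\begin{equation}\label{c2}
\int_1^2\!\int_{-1}^1V_x^p\,dx\,dt\ge c_{\eps,p}\big[\lambda^{1/2}\vartheta^p(2\lambda)^{1-p}\big]^n .
\end{equation}
At $\lambda=1/4$ and $\vartheta=1$, the brackets in \eqref{c1} and \eqref{c2} equal $2^{p/2-1}$ and $2^{p-2}$. Both therefore exceed $1$ if we first take $\lambda$ close to $1/4$ and then $\eps$ small. Letting $n\to\infty$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ATZ} Agram, N., Turpin, I., \& Zougar, E. (2025). Spatially controlled evolution of composite materials via stochastic partial differential equations. arXiv preprint, February 2025.

\bibitem{ACF} Alt, H. W., Caffarelli, L. A., \& Friedman, A. (1984). Variational problems with two phases and their free boundaries. Transactions of the American Mathematical Society, 282, 431--461.

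\bibitem{Ar} Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. Annali della Scuola Normale Superiore di Pisa, 22(4), 607--694.

\bibitem{CJ} Carslaw, H. S., \& Jaeger, J. C. (1959). Conduction of Heat in Solids, 2nd ed. Oxford University Press.

\bibitem{CZ} Chen, Z. Q., \& Zili, M. (2015). One-dimensional heat equation with discontinuous conductance. Science China Mathematics, 58, 97--108.

\bibitem{Dong} Dong, H. (2012). Gradient estimates for parabolic and elliptic systems from linear laminates. Archive for Rational Mechanics and Analysis, 205, 119--149.

\bibitem{DL} Dong, H., \& Li, Z. (2026). On one-space dimensional parabolic equations with measurable coefficients: Sobolev estimates and the Alexandrov maximum principle. arXiv:2609.25568.

\bibitem{DX} Dong, H., \& Xu, L. (2020). Gradient estimates for divergence form parabolic systems. arXiv:2005.08157.

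\bibitem{FJK} Fabes, E. B., Jerison, D. S., \& Kenig, C. E. (1984). Necessary and sufficient conditions for absolute continuity of elliptic-harmonic measure. Annals of Mathematics, 119, 121--141.

\bibitem{FKNN} Fan, J., Kim, K., Nagayasu, S., \& Nakamura, G. (2011). A gradient estimate for solutions to parabolic equations with discontinuous coefficients. arXiv:1103.0832.

\bibitem{KS} Kriventsov, D., \& Soria-Carro, M. (2024). A parabolic free transmission problem: flat free boundaries are smooth. arXiv:2402.16805.

\bibitem{Kr} Krylov, N. V. (2016). On parabolic equations in one space dimension. Communications in Partial Differential Equations, 41(4), 644--664.

\bibitem{LSU} Ladyzhenskaya, O. A., Solonnikov, V. A., \& Ural'tseva, N. N. (1968). Linear and Quasi-linear Equations of Parabolic Type. American Mathematical Society.

\bibitem{LL} Li, H., \& Li, Y. (2011). Gradient estimates for parabolic systems from composite material. arXiv:1105.1437.

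\bibitem{MM} Maz'ya, V., \& McOwen, R. (2011). Differentiability of solutions to second-order elliptic equations via dynamical systems. Journal of Differential Equations, 250, 1137--1168.

\bibitem{ZZ} Zili, M., \& Zougar, E. (2019). One-dimensional stochastic heat equation with discontinuous conductance. Applicable Analysis, 98(12), 2178--2191.

\end{thebibliography}
\end{document}
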